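# A Short Convergence Proof for the Generalized Weiszfeld Algorithm on Affine Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the convergence theorem of Aftab, Hartley and Trumpf for the $L_q$-closest-point to affine subspaces, where $1\le q<2$ and no direction is parallel to all the subspaces. From any starting point, the reweighted least-squares iterates converge, and the limit minimizes the cost on the intersection of the subspaces that contain it. Convergence to a global minimum follows for the variants with restarts or suitable initialization. The proof applies a single inequality to three choices of test point. It needs neither continuity of the update map nor uniqueness of minima, and so it also covers cases with $q=1$ in which the fixed points form a continuum.

**Keywords** Weiszfeld algorithm · affine subspaces · iteratively reweighted least squares · convergence

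## 1 Introduction / Literature Review

We consider affine subspaces $\mathcal S_1,\dots,\mathcal S_k$ of $\mathbb R^N$, of arbitrary dimensions and with no common direction, and the cost-function

$$C_q(\mathbf X)=\sum_{i=1}^k d(\mathbf X,\mathcal S_i)^q,\qquad 1\le q<2,$$

where $d$ is Euclidean distance. Aftab, Hartley and Trumpf [3] minimize $C_q$ by iteratively reweighted least squares (IRLS). Their main result is that the iterates converge to a minimum of $C_q$ on an intersection of the subspaces, the empty family giving all of $\mathbb R^N$. From this they derive algorithms that reach the global minimum.

The proof in [3] is the only earlier one known to us. Its main difficulty is to show that the update map is continuous at the subspaces, where several weights may diverge at different rates. It then imports a descent theorem and a convergence theorem from [2], and counts fixed points using strict convexity.

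We need none of these results. Each least-squares step satisfies one inequality between distances, and a suitable test point removes the diverging weights from it. The remaining tools are two tangent-line inequalities and one potential function.

**Weiszfeld algorithms.** When the subspaces are points, the method is due to Weiszfeld [12] for $q=1$ and is studied in [2] for $1\le q<2$. Kuhn [9] showed that Weiszfeld's iterates reach the minimum if they avoid the data points. Beck and Sabach [4] gave a short analysis based on decreasing distance to the minimum, which we follow in section 4. Chi and Lange [7] treat convex sets with $q=1$, and prove convergence for a smoothed cost through continuity of the update.

**Reweighted least squares.** Several of our ingredients are known. Descent by concavity is classical; see [1,7]. Daubechies et al. [8] use square-summable steps and a limit of the weighted orthogonality relation to analyze a smoothed IRLS method. Our potential is a Bregman divergence [6], equal to relative entropy when $q=1$. Logarithmic potentials of this kind are used by Straszak and Vishnoi [11] for damped IRLS, and by Bonifaci [5] for related dynamics. Our contribution is to make these ideas work without smoothing or damping, by choosing the test points according to a cluster point of the iterates.

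## 2 $L_q$-Closest-Point to Subspaces

Choose $\mathbf C_i\in\mathcal S_i$, and let $\mathtt M_i$ be the orthogonal projector onto the normal space of $\mathcal S_i$. Write

$$\mathbf r_i(\mathbf X)=\mathtt M_i(\mathbf X-\mathbf C_i),\qquad d_i(\mathbf X)=\|\mathbf r_i(\mathbf X)\|=d(\mathbf X,\mathcal S_i).$$

Let $\mathcal S(\mathbf X)$ be the intersection of those $\mathcal S_i$ that contain $\mathbf X$, or $\mathbb R^N$ if there are none.

**Assumption:** Throughout, $1\le q<2$ and, as in [3], no nonzero vector is parallel to all the $\mathcal S_i$.

Thus the affine map $\mathbf X\mapsto(\mathbf r_1(\mathbf X),\dots,\mathbf r_k(\mathbf X))$ is injective. In particular, the convex function $C_q$ has compact sublevel sets.

### 2.1 Weiszfeld iteration

Given $\mathbf X^t$, set $w_i=d_i(\mathbf X^t)^{q-2}$ if $\mathbf X^t\notin\mathcal S_i$, and $w_i=0$ otherwise. The update rule of [3] is

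$$\mathbf X^{t+1}=\operatorname*{argmin}_{\mathbf Y\in\mathcal S(\mathbf X^t)}\ \sum_i w_i\,d_i(\mathbf Y)^2. \tag{1}$$

The residuals with zero weight vanish on $\mathcal S(\mathbf X^t)$, so the others define an injective affine map there. Hence the minimizer exists and is unique. An iterate that lands on a subspace never leaves it.

Suppressing $t$ in $a_i$, $b_i$ and $w_i$, we write

$$a_i=d_i(\mathbf X^t),\qquad b_i=d_i(\mathbf X^{t+1}),\qquad \delta_t=\sum_i w_i(a_i^2-b_i^2).$$

Note that $w_ia_i^2=a_i^q$, and that $a_i=0$ implies $b_i=0$.

### 2.2 The basic inequality

**Lemma 1** *For every $\mathbf Y\in\mathcal S(\mathbf X^t)$,*

$$C_q(\mathbf X^t)-\delta_t=\sum_i w_ib_i^2\ \le\ \sum_i w_ib_i\,d_i(\mathbf Y). \tag{2}$$

*Proof.* The equality is the definition of $\delta_t$. At $\mathbf X^{t+1}$, the derivative of the objective in (1) in the direction $\mathbf Y-\mathbf X^{t+1}$ is zero, so

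$$\sum_i w_i\,\big\langle \mathbf r_i(\mathbf X^{t+1}),\ \mathbf r_i(\mathbf Y)-\mathbf r_i(\mathbf X^{t+1})\big\rangle=0.$$

Now bound $\langle \mathbf r_i(\mathbf X^{t+1}),\mathbf r_i(\mathbf Y)\rangle$ by $b_i\,d_i(\mathbf Y)$. □

We also use the tangent-line inequalities for the concave function $u^{q/2}$ and the convex function $u^q$. For $a>0$ and $b\ge0$ they read

$$b^q\le a^q+\tfrac q2\,a^{q-2}(b^2-a^2), \tag{3}$$

$$a^{q-1}b\le \tfrac{q-1}{q}\,a^q+\tfrac1q\,b^q. \tag{4}$$

## 3 Convergence

We now show that the iterates have a limit, and identify it.

**Theorem 1** *Under the assumption of section 2, and from any $\mathbf X^0\in\mathbb R^N$, the iterates (1) have non-increasing cost and converge to a point $\mathbf Z$ that minimizes $C_q$ on $\mathcal S(\mathbf Z)$.*

*Proof.* **1. The cost decreases.** Taking $\mathbf Y=\mathbf X^t$ in (2) gives $\sum_i w_ib_i^2\le\sum_i w_ia_ib_i$. This is the first inequality below, and (3) gives the second:

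$$\sum_i w_i(a_i-b_i)^2\ \le\ \delta_t\ \le\ \tfrac2q\big(C_q(\mathbf X^t)-C_q(\mathbf X^{t+1})\big). \tag{5}$$

So the cost is non-increasing, the iterates are bounded, and $\sum_t\delta_t<\infty$. Since the $a_i$ are bounded, the nonzero weights are bounded away from zero. Hence, for a constant $R$,

$$(a_i-b_i)^2\le R\,\delta_t\to0. \tag{6}$$

**2. Every cluster point $\mathbf Z$ minimizes $C_q$ on $\mathcal S(\mathbf Z)$.** Put $z_i=d_i(\mathbf Z)$ and $J=\{i\mid z_i>0\}$. A subspace that contains one iterate contains all later ones, and hence $\mathbf Z$. Therefore, for all $t$, we have $\mathcal S(\mathbf Z)\subset\mathcal S(\mathbf X^t)$, and $a_i,b_i>0$ for $i\in J$.

Take any $\mathbf Y\in\mathcal S(\mathbf Z)$ in (2). The terms on the right with $i\notin J$ vanish, however large their weights, leaving

$$C_q(\mathbf X^t)-\delta_t\le\sum_{i\in J}a_i^{q-2}\,b_i\,d_i(\mathbf Y). \tag{7}$$

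Along a subsequence converging to $\mathbf Z$, both $a_i$ and $b_i$ tend to $z_i$, by (6). Passing to the limit and using (4),

$$C_q(\mathbf Z)\le\sum_{i\in J}z_i^{q-1}d_i(\mathbf Y)\le\tfrac{q-1}{q}\,C_q(\mathbf Z)+\tfrac1q\,C_q(\mathbf Y).$$

Thus $C_q(\mathbf Z)\le C_q(\mathbf Y)$.

**3. The distances converge.** Fix a cluster point $\mathbf Z$. Since $C_q(\mathbf Z)\le C_q(\mathbf X^t)$, inequality (4) gives $\sum_{i\in J}a_i^{q-1}z_i\le C_q(\mathbf X^t)$. Combining this with (7) for $\mathbf Y=\mathbf Z$ yields

$$\sum_{i\in J}z_iw_i(a_i-b_i)\le\delta_t. \tag{8}$$

Define

$$V_t=\sum_{i=1}^k\int_{z_i}^{a_i}(u-z_i)\,u^{q-2}\,du.$$

Each term is finite, vanishes at $a_i=z_i$, and increases strictly as $a_i$ moves away from $z_i$. It therefore suffices to show that $V_t\to0$.

For $i\in J$, the function $u^{q-2}=u^{q-1}/u$ is at most $a_i^{q-1}/b_i$ when $b_i\le u\le a_i$, and at least this value when $a_i\le u\le b_i$. In either case,

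$$\int_{b_i}^{a_i}u^{q-2}\,du\le\frac{a_i^{q-1}(a_i-b_i)}{b_i}=w_i(a_i-b_i)+\frac{w_i(a_i-b_i)^2}{b_i}.$$

So, whenever $b_i\ge z_i/2$ for all $i\in J$, inequalities (5) and (8) give

$$V_{t+1}-V_t=\frac{C_q(\mathbf X^{t+1})-C_q(\mathbf X^t)}{q}+\sum_{i\in J}z_i\int_{b_i}^{a_i}u^{q-2}\,du\ \le\ 0+\delta_t+2\delta_t.$$

Put $E_t=V_t+3\sum_{s\ge t}\delta_s$. There is an $\epsilon>0$ such that $E_t<\epsilon$ forces, for all $i\in J$, both $a_i\ge 3z_i/4$ and, by (6), $|a_i-b_i|\le z_i/4$. Hence $E_t<\epsilon$ implies $E_{t+1}\le E_t$. But $E_t\to0$ along a subsequence converging to $\mathbf Z$. Therefore $E_t\to0$, and $d_i(\mathbf X^t)\to z_i$ for all $i$.

**4. The iterates converge.** By step 3, any cluster point $\mathbf Z'$ has $d_i(\mathbf Z')=z_i$ for all $i$. The midpoint $\mathbf Y$ of $\mathbf Z$ and $\mathbf Z'$ then lies in $\mathcal S(\mathbf Z)$, and the parallelogram law gives

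$$d_i(\mathbf Y)^2=z_i^2-\tfrac14\|\mathbf r_i(\mathbf Z)-\mathbf r_i(\mathbf Z')\|^2.$$

Since $C_q(\mathbf Y)\ge C_q(\mathbf Z)$ by step 2, all these differences vanish, and $\mathbf Z'=\mathbf Z$. A bounded sequence with only one cluster point converges. □

The potential in step 3 is needed only for $q=1$. For $q>1$, strict convexity (section 5) and step 2 leave finitely many cluster points. The bounded sequence of distance vectors then has finitely many cluster points and steps tending to zero, so it converges.

### 3.1 Algorithms

The limit in Theorem 1 need not be a global minimum, because the iterates may be trapped on a subspace. The remedies in [3] use a *descent step*: from a point that is not a global minimum, move to a point of strictly smaller cost. Any such step will do for our purposes.

For $q>1$ the cost is differentiable, and one may backtrack along the negative gradient. For $q=1$ one may backtrack along $-\mathbf g$, where $\mathbf g$ is the subgradient of least norm. The directional derivative is the support function of the subdifferential [10, Theorem 23.4], so in this direction it equals $-\|\mathbf g\|^2<0$.

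For $q=1$ and disjoint subspaces, this is the direction used in [3]. Indeed, at a minimum on $\mathcal S_j$, the gradient $\mathbf h$ of $\sum_{i\ne j}d_i$ is normal to $\mathcal S_j$. The subdifferential is $\mathbf h$ plus the unit ball of the normal space, so a nonzero $\mathbf g$ is a positive multiple of $\mathbf h$.

We keep the numbering of the algorithms in [3]. As there, each inner run is taken to its limit.

**Algorithm 1.** Iterate (1) from a point on none of the subspaces.

**Algorithm 2.** Iterate (1). If the limit is not a global minimum, take a descent step from it and start again.

**Algorithm 3** (pairwise disjoint subspaces). Iterate (1) from a point of each $\mathcal S_j$, and select the limit of least cost. Stop if it is a global minimum. Otherwise take a descent step and iterate (1) from the new point.

**Corollary 1** *Under the assumption of section 2, the following hold.*

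*(a) Algorithm 2 reaches a global minimum in at most $2^k$ runs.*

*(b) The iterates (1) converge to a global minimum if*

$$C_q(\mathbf X^0)<C_q(\mathbf Y)\quad\text{for all }\mathbf Y\in\mathcal S_1\cup\dots\cup\mathcal S_k. \tag{9}$$

*(c) If the subspaces are pairwise disjoint, Algorithm 3 reaches a global minimum. So does Algorithm 1, provided that no iterate lands on a subspace.*

*Proof.* (a) The limits $\mathbf Z$ of successive runs have strictly decreasing costs, and each minimizes $C_q$ on $\mathcal S(\mathbf Z)$. So no set $\mathcal S(\mathbf Z)$ occurs twice, and there are at most $2^k$ such sets.

(b) The limit $\mathbf Z$ has cost at most $C_q(\mathbf X^0)$, so it lies on no subspace. Thus $\mathcal S(\mathbf Z)=\mathbb R^N$.

(c) A run started on $\mathcal S_j$ has $\mathcal S(\mathbf Z)=\mathcal S_j$, so it finds the least cost on $\mathcal S_j$. The descent step of Algorithm 3 therefore produces a point satisfying (9).

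For Algorithm 1, only a limit $\mathbf Z$ lying on some $\mathcal S_j$ needs attention. The distances $d_j(\mathbf X^t)$ are then positive and tend to zero, so $b_j\le a_j$ for infinitely many $t$. Also $b_i/a_i\to1$ for $i\ne j$. For these $t$ and any $\mathbf Y\in\mathbb R^N$, inequalities (2) and (4) give

$$C_q(\mathbf X^t)-\delta_t\le(1+o(1))\Big(\tfrac{q-1}{q}\,C_q(\mathbf X^t)+\tfrac1q\,C_q(\mathbf Y)\Big).$$

In the limit, $C_q(\mathbf Z)\le C_q(\mathbf Y)$. □

The assertion about Algorithm 1 is not in [3]. It extends Kuhn's theorem [9] from points to disjoint subspaces.

## 4 Gradient-descent Weiszfeld

The last algorithm of [3] starts from a point satisfying (9), as supplied by Algorithm 3. With $\mathcal P_i$ the orthogonal projection onto $\mathcal S_i$ and the same weights as before, it replaces (1) by

$$\mathbf X^{t+1}=\frac1\sigma\sum_i w_i\,\mathcal P_i(\mathbf X^t),\qquad \sigma=\sum_i w_i. \tag{10}$$

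The argument of Beck and Sabach [4] for points carries over as follows.

**Theorem 2** *Under the assumption of section 2, if $\mathbf X^0$ satisfies (9), then the iterates (10) converge to a global minimum of $C_q$.*

*Proof.* Suppose $\mathbf X^t$ lies on no subspace. Since $\mathbf X^{t+1}$ is the weighted mean of the projections,

$$\sum_i w_ib_i^2\le\sum_i w_i\|\mathbf X^{t+1}-\mathcal P_i(\mathbf X^t)\|^2=\sum_i w_ia_i^2-\sigma\|\mathbf X^{t+1}-\mathbf X^t\|^2.$$

By (3),

$$C_q(\mathbf X^{t+1})\le C_q(\mathbf X^t)-\tfrac{q\sigma}2\|\mathbf X^{t+1}-\mathbf X^t\|^2.$$

By induction and (9), the iterates stay in a compact set that misses the subspaces. In particular, $\sigma$ is bounded.

As $\nabla C_q(\mathbf X^t)=q\sigma(\mathbf X^t-\mathbf X^{t+1})$, convexity gives

$$C_q(\mathbf X^t)\le C_q(\mathbf Y)+q\sigma\langle\mathbf X^t-\mathbf X^{t+1},\,\mathbf X^t-\mathbf Y\rangle.$$

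Adding the last two inequalities, for any global minimum $\mathbf Y$ we obtain

$$0\le C_q(\mathbf X^{t+1})-C_q(\mathbf Y)\le\tfrac{q\sigma}2\big(\|\mathbf X^t-\mathbf Y\|^2-\|\mathbf X^{t+1}-\mathbf Y\|^2\big).$$

Thus $\|\mathbf X^t-\mathbf Y\|$ is non-increasing, and the right side tends to zero. Every cluster point is therefore a global minimum. Taking one of them as $\mathbf Y$ shows that the whole sequence converges to it. □

## 5 Convexity and uniqueness of solution

**Case $q>1$.** The function $\|\cdot\|^q$ is strictly convex and the residual map is injective, so $C_q$ is strictly convex. It has exactly one minimum on $\mathbb R^N$ and on each nonempty intersection of the subspaces. The limits above are these unique minima, as stated in [3].

**Case $q=1$.** Here [3] assumes a single global minimum. Under that assumption, Corollary 1 and Theorem 2 give convergence to it.

That assumption does not, however, make the set of fixed points finite, as the argument in [3] requires. For the three lines $y=0$ and $y=1\pm x$ in the plane,

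$$C_1(x,y)=|y|+\sqrt2\,\max(|x|,|y-1|),$$

whose only global minimum is $(0,1)$. From $(x,0)$ with $|x|<1$, rule (1) moves to the point $(u,0)$ that minimizes

$$\frac{(1+u)^2}{1+x}+\frac{(1-u)^2}{1-x},$$

namely $u=x$. Every such point is therefore fixed. Theorem 1 covers this example, since its proof does not count fixed points.

## 6 Conclusion

For $1\le q<2$ and subspaces with no common direction, convergence of the generalized Weiszfeld algorithm follows from inequality (2). Testing it at the current iterate gives descent. Testing it on the subspaces through a cluster point gives optimality there, and testing it at the cluster point gives convergence of the whole sequence.

When the subspaces intersect, our argument does not decide whether the plain iteration reaches a global minimum whenever its iterates avoid them. A related question for basis pursuit is raised in [11].
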